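# THE DEPTH EXPONENT OF IDENTIFIER-FREE NEURAL SOLVERS FOR METRIC ORIENTEERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Edge-aware constructive solvers read a distance matrix directly, and the recent GECO architecture does so without random node identifiers. We determine how much such solvers can guarantee on metric orienteering at a given depth. Our model allows $L$ layers of arbitrary identifier-free aggregation at every step, together with unlimited memory and computation. We construct $n$-node ultrametric instances on which every such solver collects, in expectation, only an $O(L^2n^{-1/(2L+2)})$ fraction of the optimal reward. The bound covers GECO with distance inputs and a node-wise output head, for all widths and weights. We then give a randomized solver in the same model that matches the bound up to polylogarithmic factors on all integer metrics with polynomially bounded budget. On these instances, $\Theta(\log n/\log\log n)$ layers are therefore necessary and sufficient for a polylogarithmic approximation ratio. The matching solver uses memory and is not a GECO network, and the hard instances are not planar.

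## 1 INTRODUCTION

Constructive neural solvers build a route one node at a time (Kool et al., 2019). Edge-aware variants replace coordinates with a distance matrix, which lets one backbone serve many problems (Kwon et al., 2021; Drakulic et al., 2025). These variants have usually relied on random identifiers to tell nodes apart.

GECO (Anonymous, 2027) removes the identifiers and learns node embeddings from the edges through a warm-up layer. It also mixes attention scores across heads, subtracts a query-axis maximum from them, and re-encodes the instance at every step. With nine layers, it generalizes from 100 to 1000 nodes, and its reported advantage over random identifiers is largest on the Orienteering Problem (OP). Its authors note that the warm-up layer cannot separate nodes related by a symmetry. That limitation alone is harmless, since symmetric nodes are equally good choices. This leads to our question: *What approximation ratio can any identifier-free edge-aware solver guarantee with $L$ layers?*

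For the *lower bound*, we hide a dense cluster among sparse decoys. The decoys contain the same building blocks in different groupings, and each layer exposes only one level of grouping. After $L$ layers the solver still cannot tell where to start, and the travel budget makes a wrong start irreversible. The ratio is $\Omega(n^{1/(2L+2)}/L^2)$, which is $\Omega(n^{1/20})$ at GECO's depth. Score mixing, the query-axis maximum and re-encoding do not avoid this loss.

For the *upper bound*, we combine $L$ rounds of density filtering with two branching random walks. One walk succeeds when the dense part of the optimal tour is small, and the other when it is large. Together they give ratio $n^{1/(2L+2)}\,\mathrm{polylog}\,n$ on integer metrics with polynomially bounded budget. The exponent is thus exact for our model at every depth.

## 2 RELATED WORK

**Limits of Graph Networks**. Colour refinement bounds the power of message passing (Xu et al., 2019; Morris et al., 2019), and recent work extends this to global attention (Jahin et al., 2026) and symmetric circuits (Bhattacharyya, 2026). Our Proposition A.1 is a routine argument of this kind. Wittig et al. (2026) show that networks without marked nodes cannot approximate shortest-path or spanning-tree costs arbitrarily well. Fürer (2001) shows that refinement can need linearly many rounds. These results do not bound the quality of a constructed tour as a function of depth.

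**Depth and Approximation**. Sato et al. (2019) derive approximation ratios for graph networks on bounded-degree graphs, and Loukas (2020) proves depth–width lower bounds. The closest precedent for our construction is the cluster-tree argument of Kuhn et al. (2016), which trades communication rounds against approximation for covering problems. Such arguments use locality or limited bandwidth. Here every node sees every other node in one layer, and width is unlimited. To our knowledge, no polynomial lower bound was known for metric routing in this setting.

**Orienteering Algorithms**. Metric OP has a constant-factor approximation (Blum et al., 2007), and even a $(2+\varepsilon)$-approximation (Chekuri et al., 2012), in polynomial time. Our lower bound therefore reflects missing information rather than computational hardness. Our solver borrows the idea of slack from Blum et al., round-limited peeling from densest-subgraph algorithms (Bahmani et al., 2012), and the depth–weight balance of low-light trees (Dinitz et al., 2010). Its transition kernel is a data-augmentation chain (Tanner & Wong, 1987) with exponential-mechanism weights (McSherry & Talwar, 2007).

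## 3 METHODOLOGY

Sec. 3.1 defines the solver class, Sec. 3.2 builds the hard instances, and Sec. 3.3 describes the matching solver.

### 3.1 Anonymous Solvers

**Instances.** An instance has $n\ge2$ nodes $V$, an integer-valued metric $d$, a depot $s$, rewards $r(v)\ge0$ with $r(s)=0$, and an integer budget $B\ge1$. A solution is a closed tour through $s$ of length at most $B$, and OPT is the largest reward of a solution. We write $N(v,t)$ for the closed ball of radius $t$ around $v$.

**Colours.** Suppose the nodes visited so far are $s=v_0,v_1,\dots,v_k$. Define

$$
\begin{aligned}
\chi_0(v)&=\big(r(v),\,B,\,d(v,v_0),\dots,d(v,v_k)\big),\\
\chi_\ell^+(v)&=\big(\chi_\ell(v),\ \{(d(v,w),\chi_\ell(w)):w\in V\}\big),\\
\chi_{\ell+1}(v)&=\big(\chi_\ell^+(v),\ \{\!\{(d(v,w),\chi_\ell^+(w)):w\in V\}\!\}\big).
\end{aligned}\tag{1}
$$

Each layer thus has two aggregations. The first returns a *set* and covers the query-axis maximum. The second returns a *multiset* and covers attention. Every visited node has a colour of its own.

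**Solvers.** At each step, an *anonymous $L$-layer solver*, with $L\ge1$, receives the multiset of colours $\chi_L$. It may use unlimited computation, memory and randomness. It then either returns to the depot, or selects colours of feasible unvisited nodes and moves to a uniformly random node having one of them. A node is feasible if the tour can visit it and return within the budget. The solver's *ratio* is the worst case of OPT divided by its expected reward. Appendix A shows that GECO belongs to this class under the input and output conventions stated there.

### 3.2 Hiding a Dense Cluster

**Clusters and parts.** Fix an integer $b\ge2$. A $0$-cluster is one customer of reward $1$. A $(j+1)$-cluster is a disjoint union of $j$-clusters, and customers in different ones are at distance $b^j$. We define two collections of $j$-clusters, $A_j$ and $Z_j$, and call their copies *level-$j$ parts*.

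Let $T_1$ be a $1$-cluster with $2b$ customers and $D_1$ a $1$-cluster with two. The part $A_1$ is one copy of $T_1$, and $Z_1$ is $b$ copies of $D_1$.

Write $[x,y]_j$ for the $(j+1)$-cluster formed by all the $j$-clusters in $x$ copies of $A_j$ and $y$ copies of $Z_j$. With $+$ denoting disjoint union, set

$$
\begin{gathered}
T_{j+1}=[b+2,\,2]_j,\qquad D_{j+1}=[3,\,b+1]_j,\qquad E_{j+1}=[2,\,b+2]_j,\\
A_{j+1}=T_{j+1}+(b-1)E_{j+1},\qquad Z_{j+1}=b\,D_{j+1}.
\end{gathered}\tag{2}
$$

Both $A_{j+1}$ and $Z_{j+1}$ contain $3b$ copies of $A_j$ and $b(b+1)$ copies of $Z_j$. Only the grouping differs. Moreover, every cluster in Eq. 2 contains each kind of part at least twice, which neutralizes the set aggregation.

**The instance.** Take one copy of $T_{L+1}$, the *true component*, and $M\ge1$ copies of $D_{L+1}$, the *decoys*. Let

$$
W=(L+1)b^{L+1},\qquad R=W+1,\qquad B=2R+W.\tag{3}
$$

Customers in different components are at distance $R$, and the depot is at distance $R$ from all of them. To reach exactly $n$ nodes, add padding customers at distance $B$ from every other node. These are never feasible. The resulting metric is an ultrametric.

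### 3.3 A Matching Solver

**Density filtering.** The *slack* of a node is $\sigma(v)=B-2d(s,v)$. The solver guesses a reward threshold $\theta>0$, a slack threshold $\delta>0$ and a size $m$. It rescales lengths so that $\delta=m$, and defines

$$
\begin{aligned}
Y_0&=\{v:r(v)\ge\theta,\ \sigma(v)\ge\delta\},\\
Y_{j+1}&=\{v\in Y_j:|N(v,t)\cap Y_j|\ge t\ \text{ for all }0\le t\le m\}.
\end{aligned}\tag{4}
$$

Membership in $Y_j$ is determined by $\chi_j$, so the solver can recognize $Y_0,\dots,Y_L$. Any walk of length at most $m/2$ that starts in $Y_0$ closes up to a feasible tour.

**Two-step transitions.** For a scale $t>0$, put

$$
a_t(v,u)=e^{-d(v,u)/t}/z_t(v),\qquad z_t(v)=\sum_{u\in V}e^{-d(v,u)/t}.
$$

Given $S\subseteq V$ and $v\in S$, a *transition* first draws a hub $u\in V$ with probability $a_t(v,u)$. It then draws $w\in S$ with probability proportional to $a_t(w,u)$. Its kernel is

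$$
K_{S,t}(v,w)=\sum_{u\in V}\frac{a_t(v,u)\,a_t(w,u)}{c(u)},\qquad c(u)=\sum_{w'\in S}a_t(w',u).\tag{5}
$$

This kernel spreads out over the nearby part of $S$, although the solver need not know how large that part is.

**Tree walks.** Fix sets $S_h\subseteq\dots\subseteq S_1$, each among $Y_0,\dots,Y_L$, and arities $q_1,\dots,q_h$. Write $Q_j=q_1\cdots q_j$ and $Q=Q_h$. A root of height $h$ is placed in $S_h$. Each tree vertex of height $j\ge1$ has $q_j$ children, placed by independent transitions of $K_{S_j,Q_j}$. The solver visits hubs and tree vertices in depth-first order, skipping nodes already visited. It stops early if a move is infeasible.

We use two such walks, with parameters given in Appendix C.3:

- The *descending walk* has $h=L$ and $S_j=Y_{j-1}$, and starts in $Y_L$.
- The *stationary walk* draws $\tau$ uniformly from $\{0,\dots,L\}$, uses $S_j=Y_\tau$ for all $j$, and starts at a uniform node of $Y_\tau$.

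## 4 RESULTS

### 4.1 Main Results

**Theorem 1** (Lower bound). *For all $L\ge1$ and $n\ge2$, there is an $n$-node instance with unit customer rewards, an integer ultrametric and $B\le2n$, on which every anonymous $L$-layer solver has expected reward at most*

$$
200(L+1)^2\,n^{-1/(2L+2)}\cdot\mathrm{OPT}.
$$

*If the solver instead takes the first node in input order among its selected colours, there is such an instance and an input order for which the bound holds with exponent $-1/(2L)$.*

**Theorem 2** (Upper bound). *There is an absolute constant $C$ such that, for every $L\ge1$, some anonymous $L$-layer solver has expected reward at least*

$$
\frac{\mathrm{OPT}}{C\,n^{1/(2L+2)}\log^{11}(nB)}
$$

*on every instance of Sec. 3.1.*

The proofs are in Appendices B and C. Let $\rho_L(n)$ be the best ratio of an anonymous $L$-layer solver on $n$-node instances with $B\le n^2$.

**Corollary 3** (Depth exponent). *Uniformly in $L\ge1$,*

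$$
\Omega\big(n^{1/(2L+2)}/\log^2n\big)\ \le\ \rho_L(n)\ \le\ O\big(n^{1/(2L+2)}\log^{11}n\big).
$$

*Hence $\rho_L(n)$ is polylogarithmic in $n$ if and only if $L=\Omega(\log n/\log\log n)$.*

*Proof.* Apply both theorems. When $L>\log_2n$, the lower bound already follows from $\rho_L(n)\ge1$. □

### 4.2 Implications for the Architecture

**Effect of the Attention Module.** Theorem 1 allows arbitrary pairwise computations and weights that depend on $n$. Wider mixers, more heads and different scaling factors therefore cannot remove the loss. Nine-layer GECO has ratio $\Omega(n^{1/20})$ under sampling or random tie-breaking. Under greedy decoding with ties broken by index, it has ratio $\Omega(n^{1/18})$.

**Effect of Re-encoding and Score Calibration.** The solver of Theorem 2 filters the instance only once and never uses the set aggregation. Adding re-encoding and query-axis maxima to a solver with memory thus leaves the optimal exponent unchanged.

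**Effect of Node Initialization.** Initializing nodes with their nearest-neighbour distances uses information contained in $\chi_1$, so it is worth at most one extra layer. Distinct identifiers change the model entirely. With them, the colours $\chi_1$ reveal the labelled distance matrix, and unlimited computation finds an optimal tour.

## 5 CONCLUSION

We showed that depth fixes the worst-case exponent of identifier-free solvers on metric orienteering with integer distances and polynomial budgets. The exponent is $1/(2L+2)$, and the corresponding lower bound applies to every weight setting of GECO.

The results have three limitations. First, they are asymptotic and do not constrain the reported benchmark gaps. The hard instances embed isometrically in $\mathbb R^{n-1}$, as all $n$-point ultrametrics do (Lemin, 1985), but not in the plane. Indeed, three refinement rounds determine a planar point set up to isometry (Delle Rose et al., 2023). Second, the matching solver remembers its tree, and we do not show that GECO's memoryless decoder attains Theorem 2. Third, for tie-breaking by index we prove only a lower bound.

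## A GECO AS AN ANONYMOUS SOLVER

A GECO layer computes a vector of scores for each query–key pair from the two embeddings and the edge feature. It shifts these scores by a multiple of their maximum over queries, scales them by a factor depending on the number of keys, and takes a softmax average of values. In the warm-up layer, the values also depend on the edge. All other operations in a layer act node-wise.

We use two conventions. Inputs consist of rewards, distances, budget information, and markers for the depot and the current node. The output head is *node-wise*: it scores a candidate from its final embedding, its distances to the marked nodes, their embeddings, and possibly globally pooled embeddings. A head that aggregates over edges once more counts as an additional layer.

**Proposition A.1** (Containment). *Under these conventions, $L$-layer GECO is an anonymous $L$-layer solver for all widths and weights. This holds for softmax sampling and for greedy decoding with uniformly random ties.*

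*Proof.* The multiset of colours $\chi_L$ determines the remaining budget, the number of keys and the normalizer's scale factors. Treat these as constants. The colour $\chi_0$ then determines a node's input embedding, whether it is retained as a token, and whether it is masked.

Suppose the embeddings after $\ell$ layers are functions of $\chi_\ell$. The mixed score of $(v,w)$ depends only on $\chi_\ell(v)$, $\chi_\ell(w)$ and $d(v,w)$. Since $d$ is symmetric, its maximum over queries depends only on $\chi_\ell^+(w)$. The calibrated score and the value therefore depend only on $\chi_\ell(v)$, $\chi^+_\ell(w)$ and $d(v,w)$. Their softmax average over $w$ is a function of $\chi_{\ell+1}(v)$.

By induction, the final score is a function of $\chi_L(v)$ and the colour multiset. Both decoding rules can therefore be realized by selecting colours and then a uniform node. □

## B LOWER BOUND

All colours in this appendix refer to the first step. For a customer $v$ in a component and $1\le j\le L$, its *address* $\alpha_j(v)$ is the node of the template $A_j\sqcup Z_j$ of which $v$ is a copy. Let $\alpha_0$ be constant. Note that $\alpha_j(v)$ determines $\alpha_{j-1}(v)$.

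**Lemma B.1** (One level per layer). *For $0\le j\le L$, the colour $\chi_j(v)$ of a customer in a component depends only on $\alpha_j(v)$.*

*Proof.* The padding customers share one colour by symmetry. They and the depot contribute identically to the aggregations of all customers in components, so we ignore them. We prove two statements.

*(a) For $0\le j\le L$, the set $\{(d(v,w),\alpha_j(w))\}_w$ depends only on $\alpha_j(v)$.*

For $j=0$, every customer sees exactly the distances $0,1,b,\dots,b^L,R$. For $j\ge1$, the contribution of $v$'s own level-$j$ part is determined by its address. The other customers lie at distances $b^j,\dots,b^L,R$, and at each of these distances they form whole level-$j$ parts.

Both kinds of part occur at each distance. At distance $b^j$, this holds because $v$'s $(j+1)$-cluster contains each kind at least twice. At each larger distance, there is an entire $(j+1)$-cluster. Thus every address occurs at each of these distances.

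*(b) For $1\le j\le L$, the multiset $\{\!\{(d(v,w),\alpha_{j-1}(w))\}\!\}_w$ depends only on $\alpha_j(v)$.*

Again, $v$'s own part is determined by its address. The number of other level-$j$ parts at each distance does not depend on $v$. Indeed, every $(j+1)$-cluster has $b+4$ level-$j$ parts. For $i\ge2$, every $(i+1)$-cluster consists of $b(b+4)$ $i$-clusters. There are also exactly $M$ other components.

It remains to see that $A_j$ and $Z_j$ have the same multiset of addresses $\alpha_{j-1}$. For $j=1$, both have $2b$ customers. For $j\ge2$, both consist of $3b$ copies of $A_{j-1}$ and $b(b+1)$ copies of $Z_{j-1}$.

Now $\chi_0$ is constant on the components. If $\chi_j$ depends only on $\alpha_j$ and $j<L$, then so does $\chi_j^+$ by (a). Hence $\chi_{j+1}$ depends only on $\alpha_{j+1}$ by (b). □

**Lemma B.2** (Reward gap). *We have $\mathrm{OPT}\ge b^{L+1}$. If $b\ge2L$, every feasible tour that enters a decoy has reward at most $12e(L+1)^2b^L$.*

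*Proof.* In the true component, select $b$ copies of $T_L$. In each of these select $b$ copies of $T_{L-1}$, and so on, ending with $b$ customers in each selected $T_1$. This gives $b^{L+1}$ customers. Visiting them in depth-first order takes at most $b^{L+1-i}$ steps of length $b^i$, for each $0\le i\le L$. The path has length at most $W$, so it closes up to a feasible tour.

Since $3R>B$, a feasible tour enters only one component, and it travels at most $W$ inside it. For $1\le i\le L+1$, it therefore meets at most $1+W/b^i\le2W/b^i$ distinct $i$-clusters.

Suppose the component is a decoy. Charge each visited customer to the smallest cluster containing it that has level $i\ge1$ and is not a copy of $T_i$. Such a cluster exists because the component is $D_{L+1}$.

A copy of $D_1$ receives at most two charges. For $i\ge2$, a copy of $D_i$ or $E_i$ contains at most three copies of $T_{i-1}$. Each of these has $2b(b+2)^{i-2}$ customers whose clusters of levels $1,\dots,i-1$ are all of type $T$. Every $i$-cluster thus receives at most $6(b+2)^{i-1}$ charges. The reward is at most

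$$
\sum_{i=1}^{L+1}\frac{2W}{b^i}\cdot6(b+2)^{i-1}\le12(L+1)\Big(1+\frac2b\Big)^L\frac Wb\le12e(L+1)^2b^L.\qquad\square
$$

*Proof of Theorem 1.* Take $M=b^2$. An address in $A_L$ occurs $b+2$ times in the true component and $3M$ times in the decoys. An address in $Z_L$ occurs twice in the true component and $(b+1)M$ times in the decoys.

By Lemma B.1, the solver's selected nodes form a union of address classes. Its first move therefore enters the true component with probability at most $b/M=1/b$. By Lemma B.2, whatever it does afterwards,

$$
\frac{\mathbb E[\text{reward}]}{\mathrm{OPT}}\le\frac1b+\frac{12e(L+1)^2}{b}\le\frac{33(L+1)^2}{b}.\tag{6}
$$

For $b<2L$, the last expression exceeds $1$, so the bound holds trivially.

Each component has $2(b(b+4))^L$ customers. Before padding, the instance thus has at most $2(b+2)^{2L+2}$ nodes. Choose $b=\lfloor(n/2)^{1/(2L+2)}\rfloor-2$. If $b\ge2$, then $b\ge n^{1/(2L+2)}/3$, and Eq. 6 gives the claim.

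For tie-breaking by index, take $M=1$ and list the decoy first. Every address occurs in the decoy, so the first move enters it and Eq. 6 holds again. Before padding, there are now at most $4(b+2)^{2L}$ nodes. Choose $b=\lfloor(n/4)^{1/(2L)}\rfloor-2$, which is at least $n^{1/(2L)}/5$ whenever $b\ge2$.

In both cases $n\ge4(b(b+4))^L\ge4\cdot6^{L-1}b^{L+1}$, so $B=3(L+1)b^{L+1}+2\le2n$. If the chosen $b$ is less than $2$, the claimed fraction exceeds $1$. The instance with all distances $1$ and $B=2$ then suffices. □

## C UPPER BOUND

Write $\Lambda=\log_2(nB)$ and $\kappa=16\ln n$. All implied constants are absolute. We may assume $L\le\lceil\log_2n\rceil$, since further layers change $n^{1/(2L+2)}$ by at most a constant factor. Let $r_*$ be the largest reward of a node with nonnegative slack, and assume $r_*>0$.

### C.1 A Dense Core

**Lemma C.1** (Dense core). *Either $\mathrm{OPT}=O(\Lambda^3)r_*$, or there are*

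- *a threshold $\theta\in\{2^{-i}r_*:0\le i\le\lceil\log_2(2n)\rceil\}$, and*
- *powers of two $\delta\in[1,B]$ and $m\in[1,n]$,*

*such that $\theta m\ge\mathrm{OPT}/O(\Lambda^3)$ and the sets in Eq. 4 satisfy $|Y_j|\ge m$ for every $j$.*

*Proof.* We use the original lengths and assume $\mathrm{OPT}\ge3r_*$. On an optimal tour, the subpath between customers $x$ and $x'$ has length at most

$$
B-d(s,x)-d(s,x')=\tfrac12\big(\sigma(x)+\sigma(x')\big).\tag{7}
$$

In particular, at most one customer on the tour has slack zero. Discard it, together with all customers of reward below $r_*/(2n)$. At least half of OPT remains.

Group the remaining customers by reward in $[\theta,2\theta)$ and slack in $[\delta,2\delta)$. There are $O(\Lambda^2)$ groups, so one has $k$ customers with $k\theta\ge\mathrm{OPT}/O(\Lambda^2)$. By Eq. 7, their positions along the tour, measured from the first of them, lie in $[0,2\delta)$.

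Let $H=\lceil\log_2k\rceil$. For each $0\le i\le H$, split $[0,2\delta)$ into $2^i$ equal intervals. Whenever a level-$i$ interval contains at least one but fewer than $k/(2^i(H+1))$ surviving customers, delete them. Each interval is emptied at most once, so fewer than $k$ customers are deleted. Let $X$ be the nonempty set of survivors.

We claim that, for $x\in X$ and $0\le t\le\delta$,

$$
|N(x,t)\cap X|\ge\frac{k}{4(H+1)}\cdot\frac t\delta.\tag{8}
$$

If $t<2\delta/2^H$, the right side is below $1$ and $x$ itself suffices. Otherwise take the smallest $i$ with $2\delta/2^i\le t$. Then $2^{-i}>t/(4\delta)$, and the survivors in the level-$i$ interval containing $x$ prove Eq. 8.

If $k<4(H+1)$, then $k=O(\Lambda)$ and $\mathrm{OPT}=O(\Lambda^3)r_*$. Otherwise let $m$ be the largest power of two not exceeding $k/(4(H+1))$. After rescaling, Eq. 8 gives $|N(x,t)\cap X|\ge t$ for all $t\le m$. Hence $|X|\ge m$, and $X\subseteq Y_j$ for every $j$ by induction. □

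### C.2 Transitions and Tree Walks

From now on, fix the parameters of Lemma C.1 and use rescaled lengths. Call a transition $v\to u\to w$ at scale $t$ *long* if $d(v,u)+d(u,w)>\kappa t$.

**Lemma C.2** (Kernel bounds). *The kernel $K_{S,t}$ is symmetric and doubly stochastic on $S$. For $v,w\in S$,*

$$
K_{S,t}(v,w)\le\frac{e^4}{|N(v,2t)\cap S|}.\tag{9}
$$

*A transition from any $v\in S$ is long with probability at most $n^{-6}$.*

*Proof.* The kernel is stochastic by construction and symmetric by Eq. 5.

If $d(v,v')\le2t$, the triangle inequality gives $e^{-d(v',u)/t}\ge e^{-2}e^{-d(v,u)/t}$ and $z_t(v')\le e^2z_t(v)$. Thus $a_t(v',u)\ge e^{-4}a_t(v,u)$, and

$$
c(u)\ge e^{-4}\,|N(v,2t)\cap S|\,a_t(v,u).
$$

Substituting into Eq. 5 and using $\sum_ua_t(w,u)=1$ proves Eq. 9.

Since $c(u)\ge\max\{a_t(v,u),a_t(w,u)\}$, the pair $(u,w)$ has probability at most $\min\{a_t(v,u),a_t(w,u)\}$. Also $z_t\ge1$. For a long pair, this minimum is therefore at most $e^{-\kappa/2}=n^{-8}$. There are at most $n^2$ pairs. □

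For a leaf $x$ of a tree walk, let $\mu_x$ be the number of leaves placed at the same node as $x$, including $x$. The number of distinct leaf positions is $\Gamma=\sum_x1/\mu_x$.

**Lemma C.3** (Execution). *An anonymous $L$-layer solver can execute either tree walk. If $4\kappa Q\sum_jq_j\le m$, its expected reward is at least $\theta\,\mathbb E[\Gamma]/2$.*

*Proof.* We check that every sampling distribution is constant on colour classes. The root is uniform on one of $Y_0,\dots,Y_L$. The probability of a hub $u$ depends on its distance to a visited node, which is part of $\chi_0(u)$. The probability of the next node $w$ depends on its distance to the visited hub, on $z_t(w)$, and on membership in $S_j$. These are determined by $\chi_0(w)$, $\chi_1(w)$ and $\chi_L(w)$, respectively. All normalizing sums follow from the colour multiset. Drawing a visited node requires no move, because that node has its own colour.

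There are $Qq_j/Q_j$ transitions at scale $Q_j$. If none is long, traversing every tree edge twice costs at most $2\kappa Q\sum_jq_j\le m/2$. Shortcutting does not increase this, so all moves are feasible and all leaves are collected. Each leaf lies in $Y_0$ and has reward at least $\theta$.

There are at most $hQ\le n$ transitions, so some transition is long with probability at most $n^{-5}$. Since $1\le\Gamma\le n$, the expected number of collected leaf positions is at least $\mathbb E[\Gamma]-n^{-4}\ge\mathbb E[\Gamma]/2$. □

### C.3 The Two Walks

**Proposition C.4** (Descending walk). *With suitable arities, the descending walk has expected reward at least $\theta m\cdot m^{-1/(L+1)}/O(\Lambda^3)$.*

*Proof.* If $m<8\kappa L$, visiting the root alone suffices. Otherwise let $Q$ be the largest power of two with $8\kappa LQ^{1+1/L}\le m$. Then $Q\ge m^{L/(L+1)}/(16\kappa L)$. Factor $Q$ into $L$ powers of two $q_j\le2Q^{1/L}$. The condition of Lemma C.3 holds.

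A tree vertex of height $j$ lies in $Y_j$. For $j\ge1$, its ball of radius $Q_j\le m$ therefore contains at least $Q_j$ nodes of $S_j=Y_{j-1}$. By Eq. 9, each of its children takes any given position with probability at most $e^4/Q_j$.

The later kernels on that branch are doubly stochastic on successively larger sets, so they do not increase the largest point probability. Consider two leaves whose lowest common ancestor has height $j$. Given the ancestor's position, their branches are independent. They thus coincide with probability at most $e^4/Q_j$.

A fixed leaf $x$ has at most $Q_j$ such partners for each $j$, so $\mathbb E[\mu_x]\le1+e^4L$. Jensen's inequality gives $\mathbb E[\Gamma]\ge Q/(1+e^4L)$. Lemma C.3 completes the proof. □

**Proposition C.5** (Stationary walk). *With suitable arities, the stationary walk has expected reward at least $\theta m\cdot(m/n)^{1/(L+1)}/O(\Lambda^5)$.*

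*Proof.* Set every arity to $g=\lceil2\kappa\rceil$. Let $h\ge0$ be the largest integer with $4\kappa hg^{h+1}\le m$. The condition of Lemma C.3 holds, and

$$
h=O(\Lambda),\qquad Q=g^h>\frac{m}{4\kappa(h+1)g^2}=\frac m{O(\Lambda^4)}.
$$

Fix $\tau$, and write $S=Y_\tau$ and $K_i=K_{S,g^i}$. Every tree vertex is uniform on $S$. Consider leaves $x,x'$ whose lowest common ancestor has height $j$. By symmetry of the kernels, the positions along the tree path from $x$ to $x'$ form a Markov chain with successive kernels

$$
K_1,\dots,K_j,K_j,\dots,K_1.
$$

Condition on $x$ being at a node $v\in Y_{\tau+1}$. The set $Y_{\tau+1}$ is used only in the analysis, so $\tau=L$ is allowed. Except with probability $hn^{-6}$, the first $j-1$ steps end at a node $w$ with

$$
d(v,w)\le\kappa\sum_{1\le i<j}g^i\le2\kappa g^{j-1}\le g^j.
$$

In that case $N(w,2g^j)\supseteq N(v,g^j)$. The latter ball contains at least $g^j$ nodes of $S$, because $v\in Y_{\tau+1}$ and $g^j\le m$.

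By Eq. 9, the next step has largest point probability at most $e^4/g^j$, and the remaining kernels preserve this bound. Hence $x'$ is at $v$ with conditional probability at most $e^4/g^j+hn^{-6}$. Summing over the other leaves gives

$$
\mathbb E[\mu_x\mid x\text{ at }v]\le1+e^4h+Qhn^{-6}\le2+e^4h.
$$

By Jensen's inequality,

$$
\mathbb E[\Gamma\mid\tau]\ge\frac{Q}{2+e^4h}\cdot\frac{|Y_{\tau+1}|}{|Y_\tau|}.
$$

The $L+1$ ratios $|Y_{\tau+1}|/|Y_\tau|$ have product $|Y_{L+1}|/|Y_0|\ge m/n$. By the inequality of arithmetic and geometric means, their average is at least $(m/n)^{1/(L+1)}$. Lemma C.3 completes the proof. □

*Proof of Theorem 2.* With probability $1/3$, the solver visits a feasible node of reward $r_*$ and returns. This handles the first case of Lemma C.1.

Otherwise it draws $(\theta,\delta,m)$ uniformly from the $O(\Lambda^3)$ candidates in that lemma. It stops if $Y_L$ is empty, and runs one of the two walks with equal probability if not. In the second case of the lemma, the draw is correct with probability $1/O(\Lambda^3)$. Propositions C.4 and C.5 then bound the overall expected reward from below by

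$$
\frac{1}{O(\Lambda^3)}\cdot\frac{\mathrm{OPT}}{O(\Lambda^3)}\cdot\frac{\max\{m^{-1/(L+1)},\,(m/n)^{1/(L+1)}\}}{O(\Lambda^5)}.
$$

The two terms in the maximum have product $n^{-1/(L+1)}$. The maximum is therefore at least $n^{-1/(2L+2)}$. □
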